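# THE ROBUST CAPACITY OF THE HOPFIELD MODEL WITH EVENLY SPACED MULTI-LEVEL NEURONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A network of $N$ identical neurons with $q$ evenly spaced output levels is required to store uniformly random patterns and to correct a small fixed fraction of errors. It must keep doing so when the neuron inputs are offset by a small fixed fraction of the mean threshold spacing. For large fixed $q$ and $N\to\infty$, the number of patterns, optimized over all symmetric zero diagonal connection matrices and all thresholds, is shown to be of exact order $N/q$. The stored information is then of order $N^2(\log q)/q$ bits, which tends to zero per connection as $q$ grows.

Without symmetry, and with synchronous updating, the number of patterns is shown to be of order $N$.

## I. INTRODUCTION

An associative memory for gray level data is most naturally built from neurons with many output levels. Fleisher [1] showed that Hopfield's network [2] still converges when its neurons are increasing step functions, provided that the connection matrix is symmetric with zero diagonal. He called these networks quantized neural networks (Q.N.N.). For $q$ evenly spaced levels, his learning rule is guaranteed to make order $N/(q^4\log N)$ random patterns stable. It produces a non-symmetric matrix, however, so his convergence theorem does not apply to it. This leaves open how much a symmetric Q.N.N. can store.

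Later work took two directions. For Hebb's rule, mean field calculations give order $N/q^2$ patterns [3], a loss which Kohring [4] proposed to reduce by changing the architecture. For optimized connections, Gardner's method has been applied to multi-level and graded neurons [5], [6], and the local stability of graded patterns has been analyzed [7]. These optimizations do not impose symmetry. A survey of the multi-state models is given in [8].

In this work we find the order of the capacity over all learning rules, for evenly spaced levels and retrieval that tolerates small input offsets. It is $N/q$ for symmetric networks. Without symmetry it is $N$, for synchronous updating. The hypothesis which guarantees convergence therefore costs a factor of order $q$.

The reason is as follows. If $u^\mu$ is the vector of inputs at the pattern $x^\mu$, symmetry forces $x^\mu\cdot u^\nu=x^\nu\cdot u^\mu$. For $K$ patterns these are about $K^2/2$ equations. The only inputs with unlimited freedom are the roughly $2NK/q$ inputs of neurons at an extreme level. Below order $N/q$ these inputs can absorb the equations. Above it, the equations force the network to be nearly linear, and we show that it then cannot correct errors robustly.

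Section II contains the definitions. Section III proves near linearity, and Section IV derives the upper bound from it. Section V gives a learning rule attaining the bound. Section VI treats non-symmetric networks and collects the capacities, and Section VII is a discussion. Two random matrix lemmas are proved in the Appendix.

## II. THE Q.N.N. AND ITS ATTRACTORS

Let $q=n+1\ge3$ and $\delta=2/n$. The levels are $Y_l=-1+l\delta$, $l=0,\dots,n$. A *network* consists of a real $N\times N$ zero diagonal matrix $W$ and thresholds $t_1<\dots<t_n$, common to all neurons. Put $t_0=-\infty$, $t_{n+1}=+\infty$, $T=t_n-t_1$, and $Q(u)=Y_l$ for $t_l<u\le t_{l+1}$. In the state $y$, neuron $i$ acts by

$$y_i^+=Q\big((Wy)_i+\xi_i\big). \tag{1}$$

The offsets $\xi_i$ are constant in time, and are zero unless mentioned. A state fixed by (1) is *stable*. In the *asynchronous* mode the neurons act one at a time, each infinitely often. In the *synchronous* mode they all act together.

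**Definition 1**

A state $x$ is a $(\gamma,\rho)$-*attractor* in a given mode if, for every $\xi$ with $\|\xi\|_\infty\le\gamma T/q$, it is stable and every run from a state $y$ with $\|y-x\|_1\le\rho N$ ends at $x$.

Thus $\gamma$ measures the tolerance in units of, essentially, the mean threshold spacing. The radius $\rho$ bounds the mean absolute error of the cue.

Let $G$ be the continuous function on $[-1,1]$ with $G(-1)=0$ and slope $t_l$ on $[Y_{l-1},Y_l]$. Define on $[-1,1]^N$

$$E_\xi(y)=-\tfrac12y^TWy+\sum_iG(y_i)-\xi^Ty. \tag{2}$$

**Lemma 1** (after [1] and [9])

Let $W$ be symmetric.

(a) If its diagonal is zero, asynchronous steps do not increase $E_\xi$, and every asynchronous run ends at a stable state.

(b) Whatever the diagonal, if the synchronous run from $y$ ends at a stable state $x$, then $E_\xi(y)\ge E_\xi(x)$.

**Proof**

$Q(u)$ is the smallest minimizer of $G(s)-us$. In (a), a change of state therefore either lowers $E_\xi$, or preserves it and lowers $\sum y_i$. For (b) put

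$$F(y,y')=-y^TWy'+\sum_i\big(G(y_i)+G(y_i')\big)-\xi^T(y+y').$$

This function is symmetric and $y^+$ minimizes $F(y,\cdot)$. Hence $2E_\xi(y)=F(y,y)\ge F(y,y^+)\ge F(y^+,y^{++})\ge\dots\ge2E_\xi(x)$. ∎

The patterns $x^1,\dots,x^K$, with $K=\lfloor\alpha N\rfloor$, are the columns of a matrix $X$ whose entries are independent and uniform on the levels. Their variance $\sigma^2$ lies in $[1/3,1]$. We call $S=\{(i,\mu):|X_{i\mu}|=1\}$ the *saturated* set. Scalar functions act on vectors and matrices entry by entry. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

"W.h.p." means with probability tending to one as $N\to\infty$, with $q$ and $\alpha>0$ fixed. The letters $c,C$ denote positive absolute constants which may change from line to line. In particular they do not depend on $q$ or $\alpha$. W.h.p. each level occurs $(1+o(1))N/q$ times in every column and $(1+o(1))K/q$ times in every row, and we assume this throughout.

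Besides Bernstein's inequality and Gaussian concentration, we use three known facts.

(F1) [10, Theorem 5.39 and Remark 5.40] Let an $r\times k$ matrix $M$ have i.i.d. centered rows with covariance $\Sigma$ and sub-Gaussian norm at most $C$. With probability at least $1-2e^{-t}$,

$$\|M^TM-r\Sigma\|\le C\big(\sqrt{r(k+t)}+k+t\big).$$

(F2) [11] Let $K\le N$. An $N\times K$ matrix of i.i.d. entries, with a fixed bounded centered law of variance $v$, has norm at most $3\sqrt{vN}$ w.h.p.

(F3) [12] A centered Gaussian measure satisfies $P(\mathcal C\cap\mathcal S)\ge P(\mathcal C)P(\mathcal S)$ for every symmetric convex set $\mathcal C$ and every symmetric slab $\mathcal S$.

## III. SYMMETRY FORCES NEAR LINEARITY

For an $N\times K$ matrix $R$ define

$$\mathcal A(R)=X^TR-R^TX. \tag{3}$$

Then $\mathcal A(X)=0$, and $\mathcal A(WX)=0$ for every symmetric $W$. For a function $h$ on the levels put $|h|^2=q^{-1}\sum_lh(Y_l)^2$. The following lemma is proved in the Appendix.

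**Lemma 2**

There is an absolute constant $C_1$ such that, if $C_1/q\le\alpha\le1$, then w.h.p.

$$\|\mathcal A(h(X)+\Delta)\|_F^2\ge cK\big(NK|h|^2+\|\Delta\|_F^2\big) \tag{4}$$

for all $\Delta$ supported on $S$ and all $h$ with $h(\pm1)=0$ and $\sum_lY_lh(Y_l)=0$.

**Theorem 1**

Let $C_1/q\le\alpha\le1$. W.h.p., for every symmetric network in which all $K$ patterns are stable, there is $\lambda\in[0,CT]$ with

$$\sum_{l=1}^{n-1}(t_l-\lambda Y_l)^2\le CT^2,\qquad \|WX-\lambda X\|_F^2\le CT^2NK/q. \tag{5}$$

**Proof**

Take $\lambda=\sum t_lY_l/\sum Y_l^2$, with sums over $1\le l\le n-1$. The $t_l$ increase and $\sum Y_l=0$, so $0\le\lambda\le CT$. For these $l$ put $h(Y_l)=t_l-\lambda Y_l$ and $w_l=t_{l+1}-t_l$, and put $h(\pm1)=0$. Then $h$ is as in Lemma 2, and $\sum w_l=T$. Stability gives

$$WX=\lambda X+h(X)+\Delta+\sum_{l=1}^{n-1}D_l. \tag{6}$$

Here $\Delta$ is supported on $S$. The matrix $D_l$ is supported where $X_{i\mu}=Y_l$ and has entries in $[0,w_l]$, so $\|D_l\|_F\le w_l\sqrt{2NK/q}$.

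Condition on column $\mu$ and apply (F1). W.h.p., for all $\mu$ and $l$, the rows of $X$ with $X_{i\mu}=Y_l$ form a matrix of norm at most $C\sqrt K$. Hence $\|\mathcal A(D_l)\|_F\le C\sqrt K\|D_l\|_F$. Applying $\mathcal A$ to (6) we get

$$\|\mathcal A(h(X)+\Delta)\|_F\le C\sqrt K\,T\sqrt{NK/q}.$$

By (4), $NK|h|^2+\|\Delta\|_F^2\le CT^2NK/q$. This gives the first bound in (5). Together with (6) and $\|h(X)\|_F^2\le2NK|h|^2$ it gives the second. ∎

**Corollary**

Let $t_l=g(Y_l-\delta/2)$, where $g$ is a fixed continuous strictly increasing function on $[-1,1]$ not of the form $\lambda x$. For all large $q$, w.h.p. no symmetric network with these thresholds makes $\lfloor C_1N/q\rfloor$ random patterns stable.

Indeed, the first sum in (5) then grows in proportion to $q$, while $T$ stays bounded.

## IV. THE UPPER BOUND

Theorem 1 leaves the nearly linear networks, such as those given by the projection rule [13]. We now show that their stable patterns are not attractors.

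**Theorem 2**

There are absolute constants $C_2,C_3$ with the following property. Let

$$0<\gamma\le1,\qquad q\ge C_3\gamma^{-12},\qquad \alpha\ge C_2\gamma^{-8}/q,\qquad \rho\ge12/(\gamma q).$$

W.h.p., in every symmetric network in which all $K$ patterns are stable, none of them is a $(\gamma,\rho)$-attractor in either mode.

**Proof**

Put $\epsilon=c_*\gamma^2$, $\theta=\epsilon^2/100$ and $\tau=\delta/\gamma$. We choose $c_*$ small, then $C_2$ large, and then $C_3$ large. The constants written $C$ do not depend on these choices.

Suppose that a pattern $x$ is an attractor. Apart from this, we use only that it contains each level $(1+o(1))N/q$ times. We may therefore discard columns of $X$ and assume $\alpha=C_2\gamma^{-8}/q$. Then Theorem 1 applies, and by (F1), $\|Xz\|^2$ lies between $(1\pm\epsilon)\sigma^2N\|z\|^2$ for all $z$.

*An energy inequality.* Given a state $y$ with $\|y-x\|_1\le\rho N$, take $\xi=(\gamma T/q)\,\mathrm{sgn}(y-x)$. Lemma 1 gives

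$$E_0(y)-E_0(x)\ge(\gamma T/q)\|y-x\|_1. \tag{7}$$

Let $d$ be a real vector with $x\pm d\in[-1,1]^N$ and $\|d\|_1\le3\tau N$. Round the coordinates of $x+d$ independently and without bias to adjacent levels. The resulting state $y$ satisfies $\|y-x\|_1\le4\tau N\le\rho N$. Since $W$ has zero diagonal and $G$ is linear between levels, the mean of $E_0(y)$ is $E_0(x+d)$. The mean of $\|y-x\|_1$ is at least $\|d\|_1$. Doing the same for $x-d$ and adding, we obtain

$$\sum_i\big[G(x_i+d_i)+G(x_i-d_i)-2G(x_i)\big]-d^TWd\ \ge\ (2\gamma T/q)\|d\|_1. \tag{8}$$

We construct a random $d$ in the span of the patterns which violates (8) on average.

*The choice of $d$.* Let $L=\lceil\epsilon^{-2}\rceil$. By (5) there are $a\in[1,L]$ and $b\in[n-L,n-1]$ at which $|t_l-\lambda Y_l|\le C\epsilon T$. Hence

$$T':=t_b-t_{a+1}\le\min(T,\ 2\lambda+C\epsilon T). \tag{9}$$

Put $R=WX-\lambda X$. Let $\mathcal F$ be the space of $z\in\mathbb R^K$ which are orthogonal to the leading $\lfloor\theta K\rfloor$ right singular vectors of $R$, and which satisfy $(Xz)_i=0$ whenever $x_i\notin(Y_a,Y_b)$. There are at most $CLN/q\le\theta K$ such indices $i$, so $k=\dim\mathcal F\ge(1-2\theta)K$. For $z\in\mathcal F$, (5) gives

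$$\|Rz\|\le\|R\|_F\|z\|/\sqrt{\theta K}\le\epsilon T\sqrt N\|z\|. \tag{10}$$

Let $z$ be standard Gaussian on $\mathcal F$, and let $d=\tau Xz/(\sigma\sqrt K)$. Each $d_i$ has variance at most $(1+o(1))\tau^2$. Let $\mathcal C$ be the symmetric convex set of $z\in\mathcal F$ such that $\|z\|\le2\sqrt K$ and

$$|d_i|\le\min(x_i-Y_a,\ Y_b-x_i)\quad\text{whenever }x_i\in(Y_a,Y_b). \tag{11}$$

For $z\in\mathcal C$ we have $x\pm d\in[-1,1]^N$ and $\|d\|_1\le\sqrt N\|d\|\le3\tau N$, so (8) holds.

For each $j\ge1$, the right side of (11) equals $j\delta$ for at most $3N/q$ indices. Let $\omega$ be a standard normal variable. The function $\varphi(s)=-\log P(|\omega|\le s)$ is decreasing and integrable on $(0,\infty)$. By (F3), the probability of (11) is at least

$$\exp\Big(-\frac{3N}q\sum_{j\ge1}\varphi(j\gamma/2)\Big)\ge\exp\Big(-\frac{CN}{\gamma q}\Big)\ge e^{-\theta K/2}.$$

Since $P(\|z\|>2\sqrt K)\le e^{-K/2}$, it follows that $P(\mathcal C)\ge e^{-\theta K}$.

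*The averages.* Write $\langle\cdot\rangle$ for the mean conditioned on $\mathcal C$. The chi-square bound $P(\|z\|^2\le(1-\epsilon)k)\le e^{-\epsilon^2k/4}$ is $o(P(\mathcal C))$. Hence $\langle\|d\|^2\rangle\ge(1-3\epsilon)N\tau^2$. Using $WX=\lambda X+R$ and (10),

$$\langle d^TWd\rangle\ge N\tau^2(\lambda-C\epsilon T). \tag{12}$$

By (F3), conditioning on $\mathcal C$ makes each $|d_i|$ stochastically smaller. It is therefore dominated by $\tau'|\omega|$, with a common $\tau'=(1+o(1))\tau$. In particular $\langle\sum d_i^4\rangle\le(3+o(1))N\tau^4$, and Hölder's inequality gives

$$\langle\|d\|_1\rangle\ge\langle\|d\|^2\rangle^{3/2}\Big/\Big\langle\sum d_i^4\Big\rangle^{1/2}\ge N\tau/2. \tag{13}$$

The slope of $G$ jumps by $w_l=t_{l+1}-t_l$ at $Y_l$. On $\mathcal C$, the $i$'th bracket in (8) thus equals $\sum_{a<l<b}w_l(|d_i|-|x_i-Y_l|)_+$. This increases with $|d_i|$, and $\sum_{a<l<b}w_l=T'$. For $s\ge0$,

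$$\sum_{j\in\mathbb Z}(s-|j|\delta)_+\le s^2/\delta+\delta/4.$$

Using the level counts of $x$, the inequality $q\delta>2$, and (9), the mean of the sum in (8) is at most

$$(1+o(1))\frac{NT'}q\Big(\frac{\tau^2}\delta+\frac\delta4\Big)\le N\tau^2(\lambda+C\epsilon T)+\frac{NT\delta^2}8. \tag{14}$$

Insert (12), (13) and (14) in (8). The terms containing $\lambda$ cancel. Dividing by $NT\delta^2$ and using $1/q\ge\delta/3$, we get $Cc_*+1/8\ge1/3$. This is false for small $c_*$. ∎

The proof used attraction only through (7). In the asynchronous mode the theorem therefore holds even if the order of updating may be chosen to suit each cue and each offset vector.

## V. A LEARNING RULE ATTAINING THE BOUND

From now on we take

$$g(x)=x+x^3/3,\qquad t_l=g(Y_l-\delta/2). \tag{15}$$

Thus $Q(u)$ is a level nearest to $f(u)$, where $f=g^{-1}$. We have $0<f'\le1$, $|f''|\le1$ and $T\le8/3$.

Let $\zeta$ be an $N\times K$ matrix, independent of $X$, with i.i.d. entries uniform on $[-0.495\delta,0.495\delta]$. It plays the role of dither in quantization [14]. Put

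$$V=g(X),\qquad\tilde V=g(X+\zeta),\qquad m=q^{-1}\sum_lY_lg(Y_l),\qquad W_0=\frac{VV^T}{mN}.$$

For $\alpha\le1$, (F1) applied to $[X,V]$ and (F2) give w.h.p.

$$\|X\|,\|V\|\le C\sqrt N,\qquad\|X^TV-mNI\|\le C\sqrt\alpha N,\qquad\|\tilde V-V\|\le C\delta\sqrt N. \tag{16}$$

Call $u\in\mathbb R^N$ *admissible* for $x=x^\mu$ if $u_i=\tilde V_{i\mu}$ when $|x_i|<1$, and $x_i(u_i-\tilde V_{i\mu})\ge0$ when $|x_i|=1$.

**Lemma 3**

There are absolute constants $\eta,\rho_1,\alpha_1,q_1>0$ such that, for $q\ge q_1$ and $\alpha\le\alpha_1$, the following holds w.h.p. for every pattern $x$. If $u$ is admissible, $\|b\|_\infty\le\eta\delta$ and $\|M-W_0\|\le\eta$, then the iteration

$$y^+=Q\big(u+b+M(y-x)\big) \tag{17}$$

fixes $x$, and reaches it in $O(\log N)$ steps from every state with $\|y-x\|\le\rho_1\sqrt N$.

**Proof**

Fix $x=x^\mu$. Let $[s]$ be the multiple of $\delta$ nearest to $s$, with ties broken away from zero. Put

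$$\psi_i(v)=\big|[f(\tilde V_{i\mu}+v)-x_i]\big|.$$

Admissibility gives $|Q(u_i+v)-x_i|\le\psi_i(v)$. The function $\psi_i$ is nondecreasing in $|v|$ on each half line, vanishes for $|v|<\delta/200$, and satisfies $\psi_i(v)\le201|v|$. Considering separately whether or not $|v-w|\le|w|/100$, we get

$$\psi_i(v)\le\psi_i(1.01w)+C|v-w|. \tag{18}$$

We claim that, for a small absolute $\rho_2$, w.h.p.

$$\sum_i|(Vz')_i|\,\psi_i(v_i)\le0.99\,mN\|z\|+C\sqrt N\|v-Vz\| \tag{19}$$

for all $\mu$, all $v\in\mathbb R^N$, and all $z,z'$ with $\|z\|\le\rho_2$ and $\|z'\|=1$.

First fix $z,z'$ and a row $i$. Put $w=(Vz)_i$, $w'=(Vz')_i$ and $\chi=1/g'(x_i)=1/(1+x_i^2)$. Adding a number $v$ to $\tilde V_{i\mu}$ moves $f$ in the direction of $v$ by at most $(\chi+\delta)|v|+v^2$. If $\zeta_0$ is uniform on $[-\delta/2,\delta/2]$, then $|[\zeta_0+s]|$ has mean $|s|$. Comparing densities,

$$\mathbb E\big(\psi_i(1.01w)\,\big|\,X\big)\le\tfrac{1.01}{0.99}\chi|w|+C\delta|w|+Cw^2. \tag{20}$$

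Write $g_i=g(x_i)$. As $|x_i|$ grows, $\chi$ decreases and $g_i^2$ increases, so $\mathbb E\chi g_i^2\le\mathbb E\chi\,\mathbb Eg_i^2$. The other entries of the row are centered and independent of $x_i$. Hence $\mathbb E\chi w^2\le\mathbb E\chi\,\mathbb Eg_i^2\,\|z\|^2$, and likewise for $w'$. As $q\to\infty$,

$$\frac{\mathbb E\chi\ \mathbb Eg_i^2}m\ \longrightarrow\ \frac{(\pi/4)(152/315)}{2/5}=\frac{19\pi}{63}<0.948. \tag{21}$$

Also $\mathbb E|ww'|\le C\|z\|$ and $\mathbb E|w'|w^2\le C\|z\|^2$. By (20), (21) and the Cauchy–Schwarz inequality, for large $q_1$ and small $\rho_2$,

$$\mathbb E\,|w'|\psi_i(1.01w)\le0.97\,m\|z\|.$$

These variables are independent over $i$. They are bounded by $C|ww'|$, which has sub-exponential norm at most $C\|z\|$. By Bernstein's inequality their sum exceeds $0.98\,mN\|z\|$ with probability at most $e^{-cN}$.

Let $z'$ range over an $\varepsilon$-net of the unit sphere. Let $z$ range over a net which approximates each vector of norm in $[1/N,\rho_2]$ by a vector of no greater norm, with relative error at most $\varepsilon$. For a small absolute $\varepsilon$ there are at most $e^{CK}\log N$ pairs. If $\alpha_1$ is small, the bound just proved holds w.h.p. for all pairs and all $\mu$. Now apply (18), with $w$ taken at the net point. By (16) and $\psi_i(v)\le201|v|$, the passage to the nets costs at most $C\varepsilon N\|z\|+C\sqrt N\|v-Vz\|$. This proves (19) for $\|z\|\ge1/N$. For $\|z\|<1/N$ all the $\psi_i(1.01(Vz)_i)$ vanish when $N$ is large, and (19) follows from (18) alone.

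Consider now one step of (17). Put $e=y-x$, $z=V^Te/(mN)$ and $r=\|e\|/\sqrt N$, so that $W_0e=Vz$. Take $\eta\le1/400$. If $e_i^+\ne0$, then $|(Me)_i|\ge\delta/400$, and so $|b_i|\le400\eta|(Me)_i|$. Set $v_i=(Me)_i+b_i$ at these indices and $v_i=(Me)_i$ elsewhere. Then $|e_i^+|\le\psi_i(v_i)$ for all $i$, and $\|v-Vz\|\le C\eta\|e\|$. As long as $\|z\|\le\rho_2$, (19) and $\|e^+\|\le201\|v\|$ give

$$\|z^+\|\le0.99\|z\|+C\eta r,\qquad r^+\le C\|z\|+C\eta r.$$

Choose a small absolute $\kappa$, and then $\eta$ much smaller. The quantity $\|z\|+\kappa r$ then shrinks by a factor of at most $0.995$ at every step. It is initially at most $C\rho_1$, which is below $\rho_2$ for small $\rho_1$. Once $r<\delta/\sqrt N$ we have $e=0$. ∎

Inequality (21) is where the nonlinearity of $g$ is used. For linear $g$ the ratio equals one.

It remains to produce admissible inputs with a symmetric matrix. Let $X_S$ agree with $X$ on $S$ and vanish elsewhere. The next lemma is proved in the Appendix.

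**Lemma 4**

For each $0<\epsilon<1$ there is $c(\epsilon)>0$ with the following property. Let $\alpha\le c(\epsilon)/q$, $s=\epsilon\sqrt q$ and $U_0=\tilde V+sX_S$. W.h.p. there is a matrix $\Delta$ supported on $S$ with

$$\mathcal A(U_0+\Delta)=0,\qquad\max|\Delta_{i\mu}|\le s,\qquad\|\Delta\|\le\epsilon\sqrt N. \tag{22}$$

The learning rule is to solve the convex feasibility problem (22) and set

$$U=U_0+\Delta,\qquad\tilde W=U(X^TU)^{-1}U^T,\qquad W=\tilde W-\operatorname{diag}\tilde W. \tag{23}$$

For $U=X$ this would be the projection rule of [13].

**Theorem 3**

There are absolute constants $c_0,\gamma_0,\rho_0,q_0,\epsilon>0$ such that, for $q\ge q_0$ and $\alpha\le c_0/q$, w.h.p. (15) and (23) define a symmetric network in which every pattern is a $(\gamma_0,\rho_0)$-attractor in both modes.

**Proof**

By (22), the columns of $U$ are admissible and $X^TU$ is symmetric. By (F2), $s\|X_S\|\le C\epsilon\sqrt N$, so $\|U-V\|\le C(\epsilon+\delta)\sqrt N$. For small $\epsilon$ and large $q_0$, (16) shows that $X^TU\succeq cNI$ and

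$$\|\tilde W-W_0\|\le C(\epsilon+\delta+\sqrt\alpha).$$

The matrix $\tilde W$ is symmetric, and $\tilde WX=U$ because $U^TX=X^TU$.

Each row of $U$ has squared norm at most $CK+Cs^2K/q\le CK$. Hence $0\le\tilde W_{ii}\le C\alpha\le Cc_0\delta$. We can thus arrange that $\|W-W_0\|\le\eta/2$. For a pattern $x$, with column $u$ of $U$, we have $Wx+\xi=u+b$, where $b_i=\xi_i-\tilde W_{ii}x_i$. For small $c_0$ and $\gamma_0$, $\|b\|_\infty\le\eta\delta$. Also $\|y-x\|_1\le\rho_0N$ implies $\|y-x\|^2\le2\rho_0N$. Lemma 3 with $M=W$ settles the synchronous mode.

For the asynchronous mode, apply Lemma 3 with $M=W+\eta I/2$. Then (17) is the synchronous dynamics of the symmetric matrix $M$ with offsets $\xi-\eta x/2$. Up to a constant, its energy is $E_\xi(y)-\eta\|y-x\|^2/4$. Lemma 1(b) gives

$$E_\xi(y)-E_\xi(x)\ge\eta\|y-x\|^2/4\qquad\text{for states with }\|y-x\|\le\rho_1\sqrt N. \tag{24}$$

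On the cube, $E_\xi$ has Lipschitz constant at most $C\sqrt N$. A run from a permitted cue therefore starts with $E_\xi(y)-E_\xi(x)\le C\sqrt{\rho_0}N$, and this excess never increases. If $\rho_0$ is small, (24) excludes the run from the shell $\rho_1\sqrt N/2\le\|y-x\|\le\rho_1\sqrt N$. A single step has length at most 2, so the run cannot jump over the shell. By Lemma 1(a) it ends at a stable state inside, and by Lemma 3 the only such state is $x$. ∎

## VI. CAPACITY WITH AND WITHOUT SYMMETRY

**Theorem 4**

There is an absolute $c_1>0$ such that, for all large $q$ and $\alpha\le c_1$, w.h.p. some network, not necessarily symmetric, makes every pattern a $(\gamma_0,\rho_0)$-attractor in the synchronous mode. For $\alpha\ge10$, w.h.p. no network makes all the patterns stable.

**Proof**

Use the thresholds (15). Let $X^\dagger=(X^TX)^{-1}X^T$ and $\Pi=XX^\dagger$. For small $\alpha$, (F1) gives $\|X^\dagger\|\le C/\sqrt N$ and $\Pi_{ii}\le C\alpha$. Put

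$$W'=W_0+(\tilde V-W_0X)X^\dagger,\qquad W=W'-D(I-\Pi),$$

where $D$ is diagonal with $D_{ii}=W'_{ii}/(1-\Pi_{ii})$. Then $W$ has zero diagonal and $WX=\tilde V$. By (16) and $0\le(W_0)_{ii}\le C\alpha$, we have $\|W-W_0\|\le C(\delta+\sqrt\alpha)$. Lemma 3 applies with $b=\xi$.

If all patterns are stable, the set $\{\mu:X_{1\mu}>0\}$ is cut from the points $(X_{i\mu})_{i\ge2}$ by a half space. There are at most $2(eK/N)^N$ such sets [15]. Given the points, each has probability at most $(2/3)^K$. The product tends to zero for $\alpha\ge10$. ∎

**Definition 2**

The *robust capacity* $\alpha_{\rm all}(q)$ is the supremum of the $\alpha$ for which, w.h.p., some network makes all the patterns $(\gamma,\rho)$-attractors. Restricting to symmetric networks defines $\alpha_{\rm sym}(q)$.

Theorems 2, 3 and 4 give the main result.

**Corollary**

Fix $0<\gamma\le\gamma_0$ and $0<\rho\le\rho_0$. For all sufficiently large $q$,

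$$\frac{c_0}q\le\alpha_{\rm sym}(q)\le\frac{C_2\gamma^{-8}}q\quad\text{in either mode}, \tag{25}$$

while $c_1\le\alpha_{\rm all}(q)\le10$ in the synchronous mode.

## VII. DISCUSSION

The robust capacity of the symmetric Q.N.N. with evenly spaced levels has been determined up to a factor independent of $q$. We add some remarks.

(a) A pattern carries $N\log_2q$ bits. By (25), the best symmetric network stores order $(\log q)/q$ bits per connection, against order $\log q$ for the best non-symmetric network with synchronous updating. This measure concerns retrievable patterns. It differs from the count of distinguishable networks used in [1].

(b) Theorem 1 and its corollary assume only stability. Theorem 2 needs a positive tolerance, although $\gamma$ may be as small as a constant times $q^{-1/12}$ and the resulting capacity bound still tends to zero. We do not determine the capacity for $\gamma=0$ with freely chosen thresholds.

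(c) The upper bound is for identical neurons, evenly spaced levels and uniform patterns. It makes no claim about hidden neurons, thresholds that vary between neurons, or other sets of levels. The constants have not been optimized.

## APPENDIX

**Proof of Lemma 2**

Put $p=2/q$ and $S_\mu=\{i:(i,\mu)\in S\}$. Note that $pN/K$ is small when $C_1$ is large. Let $X_\mu$ be the submatrix of $X$ with rows in $S_\mu$ and with column $\mu$ deleted. Given column $\mu$, its entries are i.i.d. By (F1) for its transpose, w.h.p.

$$(K/4)I\preceq X_\mu X_\mu^T\preceq CKI\qquad\text{for all }\mu. \tag{A.1}$$

*The saturated part.* For $M=X^T\Delta$ we have $\|\mathcal A(\Delta)\|_F^2=2\|M\|_F^2-2\operatorname{tr}M^2$. By (A.1), $\|M\|_F^2\ge K\|\Delta\|_F^2/4$. Moreover $\operatorname{tr}M^2$ is the quadratic form, evaluated at $\Delta$, of the symmetric matrix

$$B_{(i\mu),(j\nu)}=s_{i\mu}s_{j\nu}X_{i\nu}X_{j\mu},$$

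where $s_{i\mu}$ is the indicator of $S$. Put $\ell=\sqrt{pNK}$, so that $\ell\le K\le N$. We show that $\|B\|\le C\ell$ w.h.p., by comparing moments with those of a smaller matrix as in Bandeira and van Handel [16].

With cyclic indices,

$$\operatorname{tr}B^{2k}=\sum\ \prod_{t=1}^{2k}s_{i_t\mu_t}X_{i_t\mu_{t+1}}X_{i_{t+1}\mu_t}.$$

Group the terms into classes according to the coincidences among the $i_t$ and among the $\mu_t$. Changing the sign of an entry of $X$ does not change $S$. A term therefore has mean zero unless each entry occurs an even number of times among the factors $X$.

Consider such an even class, with $a$ distinct $i_t$ and $b$ distinct $\mu_t$. There are at least $\max(a,b)$ distinct pairs $(i_t,\mu_t)$. Since $p=(\ell/N)(\ell/K)$, the class contributes to the mean at most

$$N^aK^bp^{\max(a,b)}\le\ell^{a+b}.$$

Let $\tilde X$ be a square matrix of independent signs, of order $\ell'=\lceil\ell\rceil+2k$. Form $\tilde B$ from it in the same way, without the indicators. Each even class contributes at least $\ell^{a+b}$ to $\mathbb E\operatorname{tr}\tilde B^{2k}$, and the other classes contribute zero. But $\tilde B$ is the map $\Delta\mapsto\tilde X\Delta^T\tilde X$, whose norm is at most $\|\tilde X\|^2$. For $k=\lceil2\log N\rceil$, integrating (F1) gives

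$$\mathbb E\|B\|^{2k}\le\ell'^2\,\mathbb E\|\tilde X\|^{4k}\le\ell'^2(C\ell')^{2k}.$$

Markov's inequality proves the bound on $\|B\|$. For large $C_1$ we conclude that

$$\|\mathcal A(\Delta)\|_F^2\ge K\|\Delta\|_F^2/4. \tag{A.2}$$

*The part $h(X)$.* Fix $h$ and let $A=\mathcal A(h(X))$, so that

$$A_{\nu\mu}=\sum_j\big(X_{j\nu}h(X_{j\mu})-h(X_{j\nu})X_{j\mu}\big).$$

Write $A=A'+A''$, where $A''_{\nu\mu}=-\sum_{j\in S_\mu}h(X_{j\nu})X_{j\mu}$ collects the terms with $j\in S_\mu$. All three matrices have zero diagonal. Since $\sum_lY_lh(Y_l)=0$, for $\nu\ne\mu$ we have

$$\mathbb EA_{\nu\mu}^2=2\sigma^2N|h|^2,\qquad\mathbb E(A''_{\nu\mu})^2=pN|h|^2.$$

The fourth moments are $O(N^2)$, and entries with disjoint index pairs are independent. The squared Frobenius norms thus have variance $O(N^2K^3)$. By Chebyshev's inequality, w.h.p.

$$\|A\|_F^2=(2\sigma^2+o(1))NK^2|h|^2,\qquad\|A''\|_F^2=(p+o(1))NK^2|h|^2. \tag{A.3}$$

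*The cross term.* Let $a_\mu,a'_\mu,a''_\mu$ be the $\mu$'th columns, with the zero diagonal entry deleted. Given column $\mu$ of $X$, the vector $a'_\mu$ is independent of $X_\mu$. By Bernstein's inequality, w.h.p. $\|X_\mu a'_\mu\|^2\le CpN\|a'_\mu\|^2$ for all $\mu$. By (A.1), $\|X_\mu a''_\mu\|^2\le CK\|a''_\mu\|^2$. With (A.3) and $K\le N$ this gives

$$\sum_\mu\|X_\mu a_\mu\|^2\le CpN^2K^2|h|^2. \tag{A.4}$$

The left sides of (A.3) and (A.4) are nonnegative quadratic forms in $h$, on a space whose dimension does not depend on $N$. By polarization, (A.3) holds for all $h$ at once. By a finite $1/2$-net so does (A.4), with $C$ multiplied by four. Therefore

$$\big|\operatorname{tr}\big(A^T\mathcal A(\Delta)\big)\big|=2\big|\operatorname{tr}\big((XA)^T\Delta\big)\big|\le C\sqrt{pN/K}\cdot\sqrt NK|h|\cdot\sqrt K\|\Delta\|_F.$$

For large $C_1$ this term is absorbed by (A.2) and (A.3), and (4) follows. ∎

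**Proof of Lemma 4**

Split the rows into two halves, and write $\mathcal A(U_0)=A_1+A_2$ for their contributions. We cancel $A_1$ using the saturated entries of the second half, and $A_2$ using those of the first.

For an antisymmetric $A$, let $\mathcal N(A)$ be the minimum of

$$\max\Big(\max|\Delta_{i\mu}|/s,\ \|\Delta\|/(\epsilon\sqrt N)\Big)$$

over all $\Delta$ with $\mathcal A(\Delta)=A$ which are supported on the saturated entries of the second half. This function is convex and homogeneous, and depends only on the second half of $X$. Since the halves can be exchanged, it suffices to prove that $\mathcal N(A_1)\le1/2$ w.h.p.

Let $X_\mu$ now be formed from the second half only. It has $r=r_\mu=(1+o(1))N/q$ rows, and $K/r$ is small when $c(\epsilon)$ is small. Apply (F1), with $t$ a small multiple of $r$, and take a union bound over sets of rows. We obtain an absolute $\beta>0$ such that w.h.p., for all $\mu$:

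- $\|X_\mu\|^2\le2r$;
- after deleting any $\beta r$ or fewer rows of $X_\mu$, the least squared singular value is at least $r/4$.

Condition on a second half with these properties.

*A Gaussian target.* Let $\Gamma$ be a $K\times K$ standard Gaussian matrix, and let $\Gamma_\mu$ be its $\mu$'th column without the diagonal entry. If the columns of $\Delta$, restricted to their supports, solve

$$X_\mu^T\Delta_\mu=\sqrt N\,\Gamma_\mu, \tag{A.5}$$

then $\mathcal A(\Delta)=\sqrt N(\Gamma-\Gamma^T)$. The solutions of least norm show that $\mathcal N$ is finite, and that always

$$\mathcal N\big(\sqrt N(\Gamma-\Gamma^T)\big)\le C\|\Gamma\|_F/\epsilon. \tag{A.6}$$

We obtain bounded solutions by truncation, an idea used for Kashin representations in [17]. Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and put $H(z)=X_\mu^T\operatorname{clip}(X_\mu z)$. This is the gradient of a convex function. On the ball $\|z\|\le\beta'=\sqrt\beta/2$, at most $\beta r/2$ coordinates are truncated. On this ball, therefore,

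$$(H(z)-H(z'))^T(z-z')\ge(r/4)\|z-z'\|^2.$$

If $\|v\|\le\beta'r/8$, then $(H(z)-v)^Tz>0$ on the boundary of the ball. The convex function minus $v^Tz$ thus has an interior minimum, at which $H(z)=v$. So $H$ has an odd inverse on the set of these $v$, with Lipschitz constant $4/r$.

Let $\pi$ be the nearest point projection onto the ball of radius $2\sqrt K$. Put $\theta=16\sqrt{NK}/(\beta'r)$ and

$$\Delta_\mu=\theta\operatorname{clip}\Big(X_\mu H^{-1}\big(\sqrt N\,\pi(\Gamma_\mu)/\theta\big)\Big).$$

These columns solve (A.5) unless some $\|\Gamma_\mu\|$ exceeds $2\sqrt K$, which has probability at most $Ke^{-K/2}$. Their entries are at most $\theta\le Cq\sqrt\alpha$ in absolute value. Each $\Delta_\mu$ is an odd function of $\Gamma_\mu$, with Lipschitz constant at most $\Lambda=C\sqrt q$.

The columns are thus independent and centered. For a unit vector $z$ we have $\mathbb E\|\Delta z\|^2\le\Lambda^2K$, and $\|\Delta z\|$ is a $\Lambda$-Lipschitz function of $\Gamma$. By Gaussian concentration, $P(\|\Delta z\|>4\Lambda\sqrt K)\le e^{-9K/2}$. A $1/2$-net of at most $5^K$ points gives $\|\Delta\|\le8\Lambda\sqrt K$ with probability at least $1-e^{-K}$. Outside an exponentially unlikely event we therefore have

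$$\mathcal N\big(\sqrt N(\Gamma-\Gamma^T)\big)\le C\sqrt{q\alpha}/\epsilon.$$

Let $\Phi(M)=(\mathcal N(M-M^T)-1/4)_+$, which is convex in $M$. Use (A.6) on the exceptional event. For any given absolute $C'$ and sufficiently small $c(\epsilon)$, we get

$$\mathbb E\,\Phi(C'\sqrt N\,\Gamma)\to0, \tag{A.7}$$

uniformly over the second halves on which we have conditioned.

*Comparison with the true target.* Let $X'$ and $U'$ be the first halves of $X$ and $U_0$, and put $M=X'^TU'$, so that $A_1=M-M^T$. The entries of $U_0$ are i.i.d. and centered, with variance at most $C$. By (F2), $\|U'\|\le C\sqrt N$ w.h.p.

We use the standard decoupling by a random partition. Let $J$ be a uniformly random set of columns. Let $M_J$ retain the entries $M_{\nu\mu}$ with $\nu\notin J$ and $\mu\in J$, and be zero elsewhere. Off the diagonal, $M=4\mathbb E_JM_J$. Hence $\Phi(M)\le\mathbb E_J\Phi(4M_J)$.

Fix $J$ and the columns $U'_J$, and suppose that $\|U'_J\|\le C\sqrt N$. The columns of $X'$ outside $J$ are independent of $U'_J$. Each of their entries $x$ is the conditional mean of a centered Gaussian variable of absolute variance: choose a sign with conditional mean $x$, and multiply it by $|\omega|/\mathbb E|\omega|$, with $\omega$ an independent standard normal variable. By Jensen's inequality, replacing the entries by these Gaussians can only increase $\mathbb E\Phi(4M_J)$.

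The resulting matrix is centered Gaussian, with covariance at most $CN$ times the identity. Adding an independent centered Gaussian matrix completes it to $C'\sqrt N\,\Gamma$, and again can only increase the mean of $\Phi$. Thus

$$P\big(\mathcal N(A_1)>1/2\big)\le P\big(\|U'\|>C\sqrt N\big)+4\,\mathbb E\,\Phi(C'\sqrt N\,\Gamma),$$

which tends to zero by (A.7). ∎

## LIST OF REFERENCES

[1] Fleisher M., "The Hopfield model with multi-level neurons", Neural Information Processing Systems (1987), American Institute of Physics, 1988.

[2] Hopfield J. J., "Neural networks and physical systems with emergent collective computational abilities", Proc. Nat. Acad. Sci. USA, Vol. 79 (1982), pp. 2554-2558.

[3] Rieger H., "Storing an extensive number of grey-toned patterns in a neural network using multistate neurons", J. Phys. A, Vol. 23 (1990), p. L1273.

[4] Kohring G. A., "On the problems of neural networks with multi-state neurons", J. Phys. I France, Vol. 2 (1992), pp. 1549-1552.

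[5] Mertens S., Köhler H. M. and Bös S., "Learning grey-toned patterns in neural networks", J. Phys. A, Vol. 24 (1991), pp. 4941-4952.

[6] Bollé D., Kühn R. and van Mourik J., "Optimal capacity of graded-response perceptrons", J. Phys. A, Vol. 26 (1993), pp. 3149-3158.

[7] Cohen U. and Lengyel M., "Dynamical stability for dense patterns in attractor neural networks", arXiv:2507.10383 (2025).

[8] Bollé D., "Multi-state neural networks based upon spin-glasses: a biased overview", arXiv:cond-mat/0307104 (2003).

[9] Goles-Chacc E., Fogelman-Soulié F. and Pellegrin D., "Decreasing energy functions as a tool for studying threshold networks", Discrete Appl. Math., Vol. 12 (1985), pp. 261-277.

[10] Vershynin R., "Introduction to the non-asymptotic analysis of random matrices", in Compressed Sensing, Cambridge University Press, 2012, pp. 210-268.

[11] Geman S., "A limit theorem for the norm of random matrices", Ann. Probab., Vol. 8 (1980), pp. 252-261.

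[12] Šidák Z., "Rectangular confidence regions for the means of multivariate normal distributions", J. Amer. Statist. Assoc., Vol. 62 (1967), pp. 626-633; Khatri C. G., "On certain inequalities for normal distributions and their applications to simultaneous confidence bounds", Ann. Math. Statist., Vol. 38 (1967), pp. 1853-1867.

[13] Personnaz L., Guyon I. and Dreyfus G., "Collective computational properties of neural networks: new learning mechanisms", Phys. Rev. A, Vol. 34 (1986), pp. 4217-4228.

[14] Schuchman L., "Dither signals and their effect on quantization noise", IEEE Trans. Commun. Technol., Vol. 12 (1964), pp. 162-165.

[15] Cover T. M., "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition", IEEE Trans. Electron. Comput., Vol. EC-14 (1965), pp. 326-334.

[16] Bandeira A. S. and van Handel R., "Sharp nonasymptotic bounds on the norm of random matrices with independent entries", Ann. Probab., Vol. 44 (2016), pp. 2479-2506.

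[17] Lyubarskii Y. and Vershynin R., "Uncertainty principles and vector quantization", IEEE Trans. on Info. Theory, Vol. 56 (2010), pp. 3491-3501.
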